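# A Short Proof of the LMI Design Condition for Multivariable Unit-Vector Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the design theorem of Silva, Coutinho, Oliveira and Krstić for unit-vector extremum seeking on quadratic maps with a polytopic Hessian. The theorem states that a linear matrix inequality (LMI), read with one misprinted sign corrected, makes the average system finite-time stable. We evaluate the LMI at a single vector and obtain global finite-time stability together with the original reaching-time bound. We also show that the accompanying convergence claim for the non-averaged loop is false as stated, because that loop is periodic whenever the map is everywhere positive. The claimed estimates are then proved for a modified loop, in which the gradient estimate is averaged over each dither period before it is normalized. They hold with the same gain, from every initial condition, above an explicit dither frequency.

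## I. Introduction

Extremum seeking steers the input of an unknown map toward an optimizer using only measurements of the output [1]. In the multivariable gradient scheme, sinusoids are added to the input, and the output is demodulated to estimate the gradient [2].

Unit-vector control (UVC) feeds back only the direction of a vector, which leads to systems of the form $\dot g=Ag/\|g\|$. It is classical that such a system reaches the origin in finite time when $A$ is Hurwitz [3]. A quadratic Lyapunov function shows this. It is used for extremum seeking in [4], and for LMI design with reaching-time estimates in [5]. Coutinho, Bessa, Rodrigues and Oliveira [6, Theorem 2] obtained a different LMI and reaching-time bound from the function $g^\top Pg/\|g\|$. Silva, Coutinho, Oliveira and Krstić brought this condition to extremum seeking as their main design result [7, Theorem 1].

The proofs in [6] and [7] are essentially the same, and they are the only ones we know that give this bound. They change coordinates to $g/\sqrt{\|g\|}$ and write the new dynamics with a state-dependent projection. They then apply a congruence, a Schur complement and a matrix Young inequality, and refer to another proof for attractivity. The classical quadratic argument avoids most of this, but it loses at least a factor of two in the bound (Remark 2).

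Here those steps are replaced by one scalar identity and the Cauchy–Schwarz inequality. The LMI and the Lyapunov function are those of [6]. Testing an LMI on vectors that obey a quadratic constraint is the elementary direction of the S-procedure [8]. Our contribution is the choice of the vector: its two halves are the two terms of the gradient of the Lyapunov function.

A second statement, [7, Theorem 2], concerns both the average system and the actual loop. Its assertions about the average system follow from the design theorem. Its estimates for the actual loop are false, as we show, so we prove them for a modified loop instead. The modification uses known ideas. Poveda and Krstić filter the gradient estimate before normalizing it [9], and moving-average filters appear in [10]. Our analysis estimates the drift over a dither period directly, in the spirit of [11].

Section II describes the loop and its average system. Section III contains the results and their proofs, none of which relies on a cited theorem. Section IV works out the example of [7], and Section V concludes.

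**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Inequalities between symmetric matrices refer to definiteness. We write $\phi(g)=g/\|g\|$ for $g\neq0$, and $\phi(0)=0$. Solutions are locally absolutely continuous and satisfy their equation almost everywhere.

## II. Problem Formulation

The map to be optimized is

$$
y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*), \tag{1}
$$

where $Q^*\in\mathbb R$, $\theta^*\in\mathbb R^n$ and $H=H^\top$ are unknown. The Hessian lies in a known polytope $\mathcal H=\mathrm{co}\{H_1,\dots,H_N\}$. The input and the gradient estimate are

$$
\theta(t)=\hat\theta(t)+S(t),\qquad \hat G(t)=M(t)y(t), \tag{2}
$$

where $S_i(t)=a_i\sin\omega_it$, $M_i(t)=(2/a_i)\sin\omega_it$ and $a_i>0$. The update law of [7] is

$$
\dot{\hat\theta}(t)=K\phi(\hat G(t)). \tag{3}
$$

Put $\tilde\theta=\hat\theta-\theta^*$ and

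$$
a=\Big(\sum_i a_i^2\Big)^{1/2},\qquad b=2\Big(\sum_i a_i^{-2}\Big)^{1/2},
$$

so that $\|S(t)\|\le a$ and $\|M(t)\|\le b$.

### A. Time Scale

The frequencies are distinct and commensurate. We write them as distinct positive integer multiples of a base frequency $\omega$. Thus $S$ and $M$ are odd functions with period $T=2\pi/\omega$. The further non-resonance conditions of [7] will not be needed.

We work in the original time $t$. Passing to the time $\tau=\omega t$ of [7] divides the vector fields by $\omega$ and multiplies the reaching times by $\omega$.

### B. Average System

For every fixed $\vartheta\in\mathbb R^n$ and every interval $J$ of length $T$,

$$
\frac1T\int_J M(s)\,Q(\vartheta+S(s))\,ds=H(\vartheta-\theta^*). \tag{4}
$$

To see this, expand $Q(\vartheta+S)=Q(\vartheta)+S^\top H(\vartheta-\theta^*)+\frac12S^\top HS$. The first and last terms are even in $s$, so their products with $M$ have zero mean. The mean of $MS^\top$ is $I$, by orthogonality of the sines.

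Replacing $\hat G$ in (3) by its mean $g=H\tilde\theta_{\rm av}$ gives

$$
\dot g=HK\phi(g). \tag{5}
$$

This is the system called the average system in [7], where $g$ is written $\hat G_{\rm av}$. The design problem is to find one gain $K$ that makes (5) finite-time stable for all $H\in\mathcal H$.

## III. Main Results

We prove the design theorem first. We then turn to the non-averaged loop, and finally to the minimization of the reaching-time bound.

### A. Controller Design Condition

For $P>0$, define

$$
V(g)=\frac{g^\top Pg}{\|g\|},\qquad V(0)=0 .
$$

This function is smooth off the origin and satisfies

$$
\lambda_{\min}(P)\|g\|\le V(g)\le\|P\|\,\|g\|. \tag{6}
$$

**Theorem 1** ([7, Theorem 1], with the sign corrected as in Remark 1). *Let $\mu>0$. Suppose that the $n\times n$ matrices $X>0$, $R>0$ and $L$ satisfy*

$$
\Psi(H_i):=\begin{bmatrix}H_iL+L^\top H_i^\top+\frac{\mu}{4}I+R & L^\top H_i^\top\\ H_iL&-\mu I\end{bmatrix}<0,\qquad i=1,\dots,N. \tag{7}
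$$

*Set $P=X^{-1}$, $K=LP$ and $q=\lambda_{\min}(PRP)>0$. Then, for every $H\in\mathcal H$, the origin of (5) is globally finite-time stable, and the reaching time satisfies*

$$
T_r\le V(g(0))/q. \tag{8}
$$

*Proof.* Since $\Psi$ is affine, $\Psi(H)<0$. For $g\ne0$, put

$$
u=\phi(g),\qquad v=Pu,\qquad w=-\tfrac12(u^\top v)\,u .
$$

Then $\nabla V(g)=2(v+w)$ and $HKu=HLv$. Therefore

$$
0>\begin{bmatrix}v\\ w\end{bmatrix}^{\!\top}\Psi(H)\begin{bmatrix}v\\ w\end{bmatrix}
=\underbrace{2(v+w)^\top HLv}_{=\;\nabla V(g)^\top HKu}
+\underbrace{v^\top Rv}_{\ge\; q}
+\frac{\mu}{4}\underbrace{\big(\|v\|^2-(u^\top v)^2\big)}_{\ge\;0},
$$

which gives

$$
\nabla V(g)^\top HK\phi(g)<-q\qquad\text{for all } g\neq0. \tag{9}
$$

Suppose that a solution has $g(t)\ne0$. By (9), $V$ increases along it as time runs backward from $t$. Hence $g\neq0$ on $[0,t]$, and

$$
0<V(g(t))\le V(g(0))-qt .
$$

So $g(t)=0$ for all $t\ge V(g(0))/q$, and Lyapunov stability follows from (6). Solutions exist for all $t\ge0$, since the vector field is bounded, is smooth off the origin, and vanishes at the origin. ∎

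**Remark 1 (the statement).** The lower right block of (7) is printed as $+\mu I$ in [7]. A negative definite matrix cannot have such a block, so the printed hypothesis is never satisfied. The sign $-\mu I$ is the one required by the Schur complement step in [7], and the one printed in [6]. Our $R$ and $PRP$ are called $M$ and $Q$ in [7], so (8) is exactly the bound derived there.

The estimate uses (5) only where $g\ne0$, so it also covers Filippov solutions. It does not require $H$ to be symmetric or square. With $H_i\in\mathbb R^{n\times m}$ and $L\in\mathbb R^{m\times n}$, the same lines prove [6, Theorem 2].

**Remark 2 (the bound).** The upper left block of (7) alone gives $\frac{d}{dt}(g^\top Pg)\le-q\|g\|$. This is the classical argument, and it yields

$$
T_r\le \frac2q\sqrt{\|P\|\,g(0)^\top Pg(0)},
$$

which is at least twice the bound (8). No argument based on that block alone can give (8). Indeed, for $n=1$, $H=X=\mu=1$, $L=-1$ and $R=3/2$, the block is negative, yet $T_r=|g(0)|$ and $V(g(0))/q=\frac23|g(0)|$.

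Nor can (8) be improved by a constant factor. For $H=X=I$, $L=-I$, $\mu=2$ and $R=\gamma I$ with $0<\gamma<1$, condition (7) holds, $T_r=\|g(0)\|$, and the bound is $\|g(0)\|/\gamma$.

### B. Stability Analysis of the Non-Averaged Loop

By (9), $HK$ annihilates no unit vector, so $H$ and $K$ are invertible. Hence $\tilde\theta_{\rm av}=H^{-1}g$ also vanishes after time $T_r$, and in particular it decays exponentially. This proves the assertions of [7, Theorem 2] about the average system.

That theorem further asserts that, for large $\omega$, the loop (1)–(3) satisfies

$$
\|\theta(t)-\theta^*\|\le\bar\kappa e^{-\eta t}+\mathcal O\!\left(a+\frac1\omega\right), \tag{10}
$$

$$
|y(t)-Q^*|\le\kappa_ye^{-\eta t}+\mathcal O\!\left(a^2+\frac1{\omega^2}\right), \tag{11}
$$

where $\eta>0$ and the constants $\bar\kappa,\kappa_y$ depend on $\theta(0)$. However, $y$ is a scalar, so normalizing $M(t)y$ discards everything about $y$ except its sign.

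**Proposition 1.** *Let $K$ be any gain. Suppose that $Q$ has no zero in the closed ball with center $\theta(0)$ and radius $a+T\|K\|$. Then (1)–(3) has exactly one solution, and it is $T$-periodic. If $Q^*>0$ and $H>0$, this holds for all initial conditions, all amplitudes and all $\omega$.*

*Proof.* We have $\hat\theta(0)=\theta(0)$ and $\|\dot{\hat\theta}\|\le\|K\|$. Thus $\theta(t)$ stays in the ball for $0\le t\le T$, and $y$ has a constant sign $\sigma$ on this interval. It follows that

$$
\hat\theta(t)=\hat\theta(0)+\sigma K\int_0^t\phi(M(s))\,ds,\qquad 0\le t\le T .
$$

Conversely, this formula defines a solution. The integrand is odd and $T$-periodic, so $\hat\theta(T)=\hat\theta(0)$. The argument then repeats on each period. ∎

Now fix any $\theta(0)\ne\theta^*$ with $Q(\theta(0))\ne0$. Proposition 1 applies for all small $a$ and large $\omega$. Taking $t=kT\to\infty$ in (10) would give $\|\theta(0)-\theta^*\|=\mathcal O(a+1/\omega)$, which fails when $a$ is taken small and then $\omega$ large. Such initial conditions exist arbitrarily close to $\theta^*$, so (10) fails even locally. For $H>0$, the same argument refutes (11). The gap in [7] is that the mean of $\phi(\hat G)$ is not $\phi$ of the mean of $\hat G$. Consequently, (5) is not the true average of (3).

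To make (5) describe the loop, we take the mean before normalizing. Replace (3) by

$$
\dot{\hat\theta}(t)=K\phi(\bar G_k),\qquad kT\le t<(k+1)T, \tag{12}
$$

where

$$
\bar G_0=0,\qquad \bar G_k=\frac1T\int_{(k-1)T}^{kT}\hat G(s)\,ds\quad(k\ge1).
$$

This law uses only past measurements. It determines a unique, piecewise affine $\hat\theta$ on $[0,\infty)$, one period at a time.

**Theorem 2.** *Assume the hypotheses of Theorem 1, let $H\in\mathcal H$, and set*

$$
\omega^*=\frac{32\pi b}{q}\,\|P\|\,\|K\|\max_i\|H_iK\|,\qquad
\delta=\frac{4\pi\|K\|}{\omega},\qquad r=\|P\|\,\|H\|(a+\delta).
$$

*Consider the modified loop (1), (2), (12) from any initial condition, and write $g=H\tilde\theta$ and $V_0=V(g(0))$. If $\omega>\omega^*$, then*

$$
V(g(t))\le\max\Big\{V_0-q\Big(1-\frac{\omega^*}{\omega}\Big)(t-T),\ r\Big\},\qquad t\ge T. \tag{13}
$$

*If $\omega\ge2\omega^*$, then (10) and (11) hold for all $t\ge0$ and any chosen $\eta>0$, with $\bar\kappa$ and $\kappa_y$ independent of $\omega$. The constants in the $\mathcal O$ terms depend only on $H$, $K$ and $X$.*

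*Proof.* Fix $k\ge1$ and $t\in[kT,(k+1)T)$ with $V(g(t))>r$, and write $g=g(t)$. By (6), $\|g\|>\|H\|(a+\delta)$. For $s\in[(k-1)T,kT]$, the drift $d=\hat\theta(s)-\hat\theta(t)$ satisfies $\|d\|\le2T\|K\|=\delta$. Hence

$$
\big|y(s)-Q(\hat\theta(t)+S(s))\big|
=\big|d^\top\big(g+H(S(s)+\tfrac12d)\big)\big|\le2\delta\|g\| .
$$

Multiplying the difference by $M(s)$, averaging over $s$, and using (4) with $\vartheta=\hat\theta(t)$, we get

$$
\|\bar G_k-g\|\le2b\delta\|g\| .
$$

For any vector $z$, both $\phi(z)$ and $\phi(g)$ lie within $\|z-g\|/\|g\|$ of $z/\|g\|$. Therefore $\|\phi(\bar G_k)-\phi(g)\|\le4b\delta$. Moreover, with $u=\phi(g)$, the gradient $\nabla V(g)=(2I-uu^\top)Pu$ has norm at most $2\|P\|$. By (9),

$$
\dot V=\nabla V(g)^\top HK\phi(\bar G_k)\le-q+8b\delta\|P\|\,\|HK\|\le-q\Big(1-\frac{\omega^*}{\omega}\Big)
$$

at almost every $t\ge T$ for which $V>r$. As in the proof of Theorem 1, $V(g(t))>r$ then forces $V>r$ on all of $[T,t]$. Since $g$ is constant on $[0,T]$, integration gives (13).

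Now let $\omega\ge2\omega^*$ and $t_1=\pi/\omega^*+2V_0/q$. By (13), $V\le\max\{V_0,r\}$ at all times, and $V\le r$ for $t\ge t_1$. Thus $V(g(t))\le V_0e^{\eta(t_1-t)}+r$ for all $t\ge0$. Put $c=\|H^{-1}\|\,\|X\|$ and $\bar\kappa=cV_0e^{\eta t_1}$. Then (2) and (6) give

$$
\|\theta(t)-\theta^*\|\le cV(g(t))+a\le\bar\kappa e^{-\eta t}+a+cr,
$$

and (1) gives

$$
|y(t)-Q^*|\le\tfrac12\|H\|\,\|\theta(t)-\theta^*\|^2\le\|H\|\bar\kappa^2e^{-\eta t}+\|H\|(a+cr)^2 .
$$

Since $a+cr=\mathcal O(a+1/\omega)$, these are (10) and (11). ∎

The threshold $\omega^*$ is computable from the design data and the amplitudes. It does not depend on $Q^*$ or on the initial condition. As $\omega\to\infty$, the time $T+V_0/(q(1-\omega^*/\omega))$, after which (13) guarantees $V\le r$, tends to the bound (8).

### C. Minimizing the Reaching-Time Bound

For a given $\varphi>0$, the design procedure of [6], [7] minimizes $\rho>0$ subject to the hypotheses of Theorem 1 and

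$$
\begin{bmatrix}\varphi I&I\\ I&X\end{bmatrix}\ge0,\qquad
\begin{bmatrix}R&X\\ X&\rho I\end{bmatrix}\ge0 .
$$

Its guarantee also follows by evaluation. For a unit vector $u$, testing the first matrix on $(u,-Pu)$ gives $u^\top Pu\le\varphi$. Testing the second on $(Pu,-u/\rho)$ gives $u^\top PRPu\ge1/\rho$. By (8), the average system satisfies

$$
T_r\le\rho\,V(g(0))\le\rho\varphi\|g(0)\| .
$$

In particular, $T_r\le\rho$ whenever $V(g(0))\le1$.

## IV. Numerical Results

The example of [7] can be checked by hand. Its data are

$$
H=\beta H_0,\quad 0.9\le\beta\le1.1,\quad
H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\quad \mu=32.9034,\quad\varphi=0.4 .
$$

Choose $X=2.5I$, $L=-\mu H_0^{-1}$ and $R=0.73\mu I$. Then

$$
\Psi(\beta H_0)=\mu\begin{bmatrix}(0.98-2\beta)I&-\beta I\\-\beta I&-I\end{bmatrix}.
$$

This matrix is negative definite exactly when $(\beta-1)^2<0.02$, so (7) holds. The gain is

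$$
K=-0.4\mu H_0^{-1}\approx\begin{bmatrix}-0.2393&0.3589\\0.3589&-1.1965\end{bmatrix},
$$

which agrees with the one reported in [7]. Here $q\approx3.84$, and the bound (8) is approximately $0.104\|g(0)\|$. The exact reaching time of (5) is $\|g(0)\|/(0.4\mu\beta)$, or approximately $0.084\|g(0)\|$ in the worst case.

The remaining data in [7] are $Q^*=10$, $\theta^*=(2,4)$, $\theta(0)=(2.5,6)$, $a_1=a_2=0.1$ and $(\omega_1,\omega_2)=(10,70)$ rad/s. Proposition 1 applies with $T=\pi/5$, and gives $y(kT)=10+82.5\beta$ for every $k$. The convergence reported in the simulations of [7] therefore cannot come from equations (1)–(3) alone.

For the modified loop with these amplitudes, $\omega^*\approx5.6\times10^3$ rad/s. This threshold is only sufficient, and Theorem 2 makes no claim at the lower frequencies used in [7].

## V. Conclusion

The LMI design theorem for the average unit-vector system, including its reaching-time bound, follows from evaluating the LMI at one vector built from the gradient of the Lyapunov function. The convergence estimates stated in [7] for the non-averaged loop fail, because normalization keeps only the sign of the measured output. When the gradient estimate is first averaged over a period, the same Lyapunov inequality proves those estimates globally for quadratic maps at sufficiently high dither frequency, without an averaging theorem.
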